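# Can DPO Generate What It Learns to Prefer? An Exact Scaling Law for Diverse Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) provably learns to rank single-token responses across $K$ human values. A deployed model, however, must generate responses, and these have many tokens. We extend the value-cluster model of Im and Li to responses of length $L\ge2$ and prove that ranking and generation come apart. For a class of reference models and large $K$, DPO learns to rank unseen pairs correctly while moving almost all probability onto tokens that occur in no training response. For noiseless data with evenly used tokens we find the limit exactly: the probability of generating a preferred response converges to

$$\left(\frac{2}{2+l_b^2\,(2K(L-1)+Z)}\right)^{L-1},$$

where $l_b$ is the norm of the component shared by all embeddings and $Z$ counts token reuse. The law does not depend on the number of samples. We prove it for gradient flow under conditions on the reference model, and for global minimizers under vanishing weight decay with every reference model and every $K$. Projecting the shared direction out of the update restores generation.

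## 1 Introduction

*"When a measure becomes a target, it ceases to be a good measure."*
— Marilyn Strathern

A language model serves people with different values only if it can express those values in its answers. DPO [2] trains for this indirectly, by teaching the model to rank one response above another. Im and Li [1] studied how this ranking scales with diversity. They model each value as a pair of clusters in embedding space, and show that for single-token responses the number of samples needed per value grows slowly with the number of values. For longer responses they derive the reward dynamics and leave guarantees open.

Longer responses change the problem. The softmax normalizers of the two responses no longer cancel, so the loss is nonconvex even in the last layer. The likelihood of preferred responses can fall [3, 4, 6], and generation can collapse while ranking accuracy improves [5]. This raises a question: ***as the number of values grows, with what probability does the trained model produce the responses it was taught to prefer?***

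We show that this probability scales as $K^{-(L-1)}$. The cause is the shared embedding component in the model of [1]. A token that is likely in every context makes each value's margin easier to increase. All $K$ values push for such a token through the same direction, while each preferred token is defended by only a few of them. Our contributions are:

1. We prove that within finite training, multi-token DPO generalizes as a reward model and collapses as a generator (Theorem 4.3).
2. We follow the nonconvex gradient flow to infinite time and compute the limiting policy on the preferred responses (Theorem 4.4).
3. We prove the same law at the regularized optimum for every reference model, together with an upper bound for arbitrary responses (Theorem 4.5). Removing one direction from the update eliminates the failure (Proposition 4.6).

## 2 A Motivating Example

Consider the value "risk-averse" and a prompt asking whether the model agrees with a statement. The response "Yes, that sounds like me" is preferred for cautious statements, and "No, I see things differently" for reckless ones. Now take $K$ such values, with all tokens distinct. There are $M=2K(L-1)$ positions after a first token. Suppose that at each of them the reference model splits its mass, in the same proportions, between the correct token and a filler that occurs in no response.

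Let $p^+$ and $p^-$ be the probability of the correct token when its response is preferred and when it is rejected, and let $\ell^\pm$ be the log-odds. By symmetry and a change of time, Lemma 4.1 below reduces to

$$\dot\ell^\pm=\pm2(1-p^\pm)-l_b^2(M+1)(p^+-p^-).$$

The gap $\ell^+-\ell^-$ increases, so $p^+\ge p^-$, and hence $p^-\to0$. The remaining equation then forces $p^+\to2/(2+l_b^2(M+1))$. With $l_b=1/2$, $K=16$ and $L=11$, a correct token that starts at probability $0.99$ ends at $0.024$. The filler takes the rest.

**The general problem.** This calculation depends on perfect symmetry. In general, contexts have different reference distributions, several fillers compete, and the loss weights samples unequally. We now show that the collapse survives these effects.

## 3 Preliminaries and Theoretical Setup

**Model.** As in [1], a frozen network maps a context to an embedding $g\in\mathbb R^d$, and the next token is drawn from $\mathrm{softmax}(Wg)$ over the vocabulary $\mathcal V$. Training starts at the reference weights $W_0$, and $\Delta=W-W_0$. Matrix norms are Frobenius norms, and $e_u$ is the one-hot vector of token $u$.

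**Reward margin.** Let $f_W(y|x)$ be the probability of a whole response. A preference $y_w\succ y_l$ has reward margin

$$r=\beta\log\frac{f_W(y_w|x)\,f_{W_0}(y_l|x)}{f_W(y_l|x)\,f_{W_0}(y_w|x)}.$$

The loss $\mathcal L$ is the training average of $-\log\sigma(r)$, where $\sigma$ is the logistic function. The population risk $\mathcal R(\mathcal P)$ is the probability that a fresh sample has $r\le0$.

**A multi-token preference distribution.** Value $i\in[K]$ has two clusters $n=(i,a)$, $a=\pm$, and we write $\bar n=(i,-a)$. Each cluster has a response $y^n\in\mathcal V^L$, and $y^n\succ y^{\bar n}$ on cluster $n$. The two responses have different first tokens, and $w_i=e_{y_1^{(i,+)}}-e_{y_1^{(i,-)}}$.

A *slot* $k\in n$ is one of the positions $2,\dots,L$ of $y^n$, and $y_k$ is the token that fills it. There are $M=2K(L-1)$ slots. Each is visited as preferred from cluster $n$ and as rejected from cluster $\bar n$. The prompt and these two visits have mean embeddings, or *centers*,

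$$g_n=b+a\,c_i,\qquad g_k^+=b+c_k^+,\qquad g_k^-=b+c_k^- .$$

The vectors $c_i,c_k^\pm$ are orthonormal and orthogonal to $b$, and $\rho=\|b\|^2=l_b^2>0$. Each embedding in a sample is its center plus $\mathcal N(0,v^2I_d)$ noise. We draw $Q$ samples per cluster.

The prompt distribution is that of [1]. The slot embeddings are our extension, which applies their orthogonality assumption to the later positions.

Let $p_n$ and $p_k^\pm$ be the next-token distributions at the centers, and let $q_k^\pm$ be the value of $p_k^\pm$ at $W_0$. A noiseless sample has margin $\beta m_n$, where

$$m_n=a\langle w_i,\Delta g_n\rangle+\sum_{k\in n}\log\frac{p_k^+(y_k)}{q_k^+(y_k)}-\sum_{k\in\bar n}\log\frac{p_k^-(y_k)}{q_k^-(y_k)}.\tag{1}$$

**Definition 3.1 (Generation likelihoods).** The average token likelihood and the response likelihood are

$$\mathcal A=\frac1M\sum_kp_k^+(y_k),\qquad \Pi_n=p_n(y_1^n)\prod_{k\in n}p_k^+(y_k).$$

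**Definition 3.2 (Regular responses).** The responses are *$Z$-regular* if every token that fills a slot fills exactly $Z$ slots, no first token fills a slot, and some token occurs in no response. We then set

$$\pi_K=\frac{2}{2+\rho(M+Z)}.$$

## 4 Theoretical Framework and Guarantees

We study the gradient flow $\tau\,dW/dt=-\nabla\mathcal L$ in the time $s=\beta t/(4K\tau)$. The training window of [1] is $s\le\log3/(20\beta)$.

### 4.1 Policy Dynamics

Let $\lambda_n=2\sigma(-\beta m_n)$ and $\Lambda_n=\int_0^s\lambda_n$. For $k\in n$ write $\lambda_k^+=\lambda_n$ and $\lambda_k^-=\lambda_{\bar n}$, and likewise for other quantities indexed by clusters. Let $\chi_n=\sum_{j=1}^L(e_{y_j^n}-e_{y_j^{\bar n}})$.

**Lemma 4.1.** *For $v=0$,*

$$p_k^\pm=\mathrm{softmax}(\log q_k^\pm+B\pm h_k^\pm),\qquad \Delta g_n=B+a(\Lambda_n+\Lambda_{\bar n})w_i,\tag{2}$$

*where $B$ and $h_k^\pm$ start at zero and satisfy*

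$$\dot h_k^\pm=\lambda_k^\pm(e_{y_k}-p_k^\pm),\qquad \dot B=\rho\sum_n\lambda_n\chi_n+\rho\sum_k(\lambda_k^-p_k^--\lambda_k^+p_k^+).\tag{3}$$

The proof, including a version with noise, is in Appendix A.

**Interpretation of policy dynamics.** The private logits $h_k^\pm$ move at bounded speed. The shared bias $B$ collects a term from every slot. Once a preference is partly learned, a filler is more likely in the rejected visit than in the preferred one, so every slot raises the filler's bias. The bias slows to the speed of the private logits only when the preferred tokens have total probability $O(1/\rho)$ across all slots.

### 4.2 Theoretical Guarantees

**Assumption 4.2.** For some $\epsilon\in(0,1)$, the vocabulary splits into *generic* tokens $G\neq\emptyset$ and *specific* tokens $S$ such that:

- **(R1)** The reference does not know the preferences at the slots: $q_k^+=q_k^-=:q_k$.
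- **(R2)** Each $z\in G$ occurs in no response and has reference probability at least $\epsilon$ at every center.
- **(R3)** Each $u\in S$ occurs at most $Z$ times in the responses, and $\sum_kq_k(u)\le1/\epsilon$.
- **(R4)** The reference favors the correct token without being certain: $q_k(y_k)\ge q_k(u)+\epsilon$ for $u\in S\setminus\{y_k\}$, and $q_k(S\setminus\{y_k\})\ge\epsilon$.

For example, $q_k$ may put $0.9$ on $y_k$, put $0.01$ on a filler, and spread the rest evenly.

**Theorem 4.3 (Ranking without generation).** *There are $C_0,\kappa_0,\beta_0>0$, depending only on $(L,\rho,\epsilon,Z)$, with the following property. Fix $\beta\le\beta_0$ and let $T=\kappa_0/\beta>C_0$. Suppose Assumption 4.2 holds, $K$ is sufficiently large, and*

$$v\sqrt d\,(1+\|W_0\|)\le K^{-3}.\tag{4}$$

*Then for every $Q\ge1$, with probability at least $1-2e^{-K^2/4}$:*

1. *For all $s\in[C_0,T]$, every $m_n\ge s$, and $\mathcal R(\mathcal P)\le2e^{-K^2/4}$.*
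2. *Let $\alpha(s)$ be the largest probability given to $S$ at any center, so that $\mathcal A\le\alpha$ and $\Pi_n\le\alpha^L$. As $K\to\infty$,*
$$\int_{C_0\beta}^T\alpha(s)\,ds=O\!\left(\frac{\log K}K\right),\qquad\sup_{s\in[C_0\beta,T]}\alpha(s)\le K^{-1/|G|+o(1)}.$$
3. *If $|G|=1$, then for all $s\in[C_0,T]$,*
$$\big|\,l_b^2K(L-1)\,\mathcal A(s)-1\big|\le C_0\big(e^{-s/C_0}+\beta s\big).$$

Under the noise bound $v\le1/(32\sqrt Q)$ of [1], condition (4) holds for all large $Q$. The next theorem describes the end of training.

**Theorem 4.4 (Exact scaling law).** *Let $v=0$, let Assumption 4.2 hold with $G=\{z\}$, and let the responses be $Z$-regular with $Z\le1/(4l_b^2)$. For every sufficiently small $\beta$ and all sufficiently large $K$, as $s\to\infty$ every margin tends to infinity and*

$$p_k^+\to\pi_Ke_{y_k}+(1-\pi_K)e_z,\qquad\Pi_n\to\pi_K^{\,L-1}\qquad\text{for all }k,n.$$

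The bound on $Z$ is the one used in [1]. The proofs are in Appendices B and C.

**Practical implications of value diversity.** Neither theorem depends on $Q$, so more data per value does not help. The collapse has occurred by time $O(\beta)$, within a training window of length $\Theta(1/\beta)$. Held-out ranking accuracy does not reveal it.

### 4.3 Extension to Arbitrary Reference Models

The objective itself favors the collapse, whatever the reference. To show this, we drop Assumption 4.2 and select among low-loss solutions by weight decay.

**Theorem 4.5 (Generation budget).** *Let $v=0$, and let $W_0$, $K$, $\beta>0$ and the responses be arbitrary. Let $\Delta_\mu$ be any global minimizer of $\mathcal L+\frac\mu2\|\Delta\|^2$. As $\mu\to0$, every margin tends to infinity, and:*

1. *If the rarest token of $\mathcal V$ occurs $n_*$ times in the responses, then*
$$\limsup\sum_kp_k^+(y_k)\le\frac4{l_b^2}+14\,n_*,\qquad\text{and so}\qquad\limsup\mathcal A\le\frac2{l_b^2K(L-1)}+\frac{28}{|\mathcal V|}.$$
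2. *If the responses are $Z$-regular, then $p_k^+(y_k)\to\pi_K$ and $\Pi_n\to\pi_K^{\,L-1}$. The remaining mass of $p_k^+$ concentrates on one unused token.*

Thus, if even one token is unused, all values share a total probability budget of $4/l_b^2$. Since $M\pi_K\to2/l_b^2$ for fixed $Z$, this is tight up to a factor of two. Part 2 also gives a sharp threshold for greedy decoding in this limit. It reproduces every preferred response if $l_b^2(M+Z)<2$, and none if $l_b^2(M+Z)>2$.

**Proposition 4.6 (Removing the shared direction).** *Let $v=0$, and multiply the gradient on the right by $I-bb^\top/\rho$. For every $W_0$, $\beta$, $K$ and choice of responses, $\Pi_n\to1$ for all $n$. As a function of $s$, the trajectory of each value does not depend on the other values.*

Both results are proved in Appendix D.

## 5 Comparison with Empirical Findings

We report no new experiments. Li et al. [5] observe generation collapse, usually onto a single token, in 14 of 17 model lineages trained with a per-token ranking loss. Held-out ranking stays high. They trace the collapse to a shift shared across contexts, and centering prevents it in their main setting. This agrees qualitatively with Theorems 4.3–4.5 and Proposition 4.6.

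There are two differences. Their shift arises in the hidden states, whereas ours arises in the output layer. Also, standard DPO at its usual setting did not collapse in their runs. Collapse required losses that demand a large margin per token, which corresponds to small $\beta$ here. The dependence on $K$ remains a prediction to be tested.

## 6 Related Works

**Dynamics of preference optimization.** Our framework builds on Im and Li [1]. Pal et al. [6] and Razin et al. [3] link falling likelihoods to similarity between the two responses. The similarity score (CHES) of [3] equals $-(L-1)$ for every noiseless pair in our model, whatever $K$ and $l_b$ are, so it does not detect the effect proved here. Ren and Sutherland [4] show that a negative gradient step squeezes mass onto the most likely alternative. In (3), such transfers add up across values.

Chen et al. [7] give local conditions for the preferred likelihood to rise, and Im et al. [9] propose a regularizer against its decline. Sasaki and Sato [8] study the max-margin bias of DPO after linearizing the margin, which removes the nonlinearity responsible for our results. The empirical discovery of collapse through a shared offset, and centering as a remedy, are due to [5]. To our knowledge, no earlier work determines the limiting multi-token policy or its dependence on $K$.

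**Implicit bias.** Passing from weak regularization to a max-margin problem follows Rosset et al. [10] and Wei et al. [11]. Bounding the distance to a shifted max-margin ray follows Soudry et al. [12]. Thrampoulidis [13] describes next-token training by a diverging direction together with finite log-odds among tied tokens. In our setting the tie is with a token absent from the data.

## 7 Discussions

**What about other objectives?** Length normalization only rescales $\beta$ in our model, so the results also apply to length-normalized DPO. We do not analyze objectives with an added likelihood term.

**Conclusion.** In the value-cluster model, DPO learns to rank diverse values while its probability of generating them decays as $K^{-(L-1)}$. Additional samples do not change this, and removing the shared direction from the update does.

**Limitations.** We assume frozen, orthogonal features and responses of equal length. The noise is polynomially small in Theorem 4.3 and zero elsewhere. Theorems 4.3 and 4.4 require $K$ to exceed a threshold that depends on $(L,\rho,\epsilon,Z,\beta)$ and that we have not quantified. Theorem 4.5 has no such threshold, but we do not claim that gradient flow reaches its minimizers from every reference model.

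## References

[1] S. Im and S. Li. Can DPO learn diverse human values? A theoretical scaling law. NeurIPS, 2025. arXiv:2408.03459.

[2] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[3] N. Razin et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.

[4] Y. Ren and D. J. Sutherland. Learning dynamics of LLM finetuning. ICLR, 2025.

[5] Y. Li et al. ECHO: Emergent common-mode hidden offsets drive vocabulary collapse in preference optimization. arXiv:2610.29410, 2026.

[6] A. Pal et al. Smaug: Fixing failure modes of preference optimisation with DPO-Positive. arXiv:2402.13228, 2024.

[7] W. Chen et al. Towards disentangled preference optimization dynamics: Suppress the loser, preserve the winner. arXiv:2604.18239, 2026.

[8] K. Sasaki and I. Sato. On the sparsity of direct preference optimization: Weight disentanglement in the NTK regime. arXiv:2610.37085, 2026.

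[9] S. Im et al. Normalized rewards for preference optimization. arXiv:2607.16240, 2026.

[10] S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. NeurIPS, 2003.

[11] C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

[12] D. Soudry et al. The implicit bias of gradient descent on separable data. JMLR, 2018.

[13] C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. NeurIPS, 2024.

## A Proof of Lemma 4.1

**Proof.** Differentiating (1) gives

$$\nabla m_n=a\,w_ig_n^\top+\sum_{k\in n}(e_{y_k}-p_k^+)(g_k^+)^\top-\sum_{k\in\bar n}(e_{y_k}-p_k^-)(g_k^-)^\top.\tag{5}$$

For $v=0$ the flow is $\dot\Delta=\sum_n\lambda_n\nabla m_n$. Set $B=\Delta b$ and $h_k^\pm=\pm\Delta c_k^\pm$, and multiply (5) on the right by $b$, $c_k^\pm$ and $c_i$. ∎

**Lemma A.1 (Noise).** *Fix $L,\rho,\beta,T$ and assume (4). Define $B$ and $h_k^\pm$ by integrating (3) along the training trajectory. With probability at least $1-2e^{-K^2/4}$, (2) holds on $[0,T]$ up to an additive error $\eta=O(K^{-1/2})$ in each logit. With the same probability, a fresh sample has logits within $o(1)$ of those at its centers, under $W_0$ and under $W(s)$ for all $s\le T$.*

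**Proof.** The loss starts at $\log2$ and $\dot\Delta=-(4K/\beta)\nabla\mathcal L$, so $\int\|\dot\Delta\|^2\le4K\log2/\beta$. By Cauchy–Schwarz,

$$\|\Delta(s)\|=O(\sqrt K)\qquad(s\le T).\tag{6}$$

A noise vector $\zeta$ satisfies $\mathbb E\exp(\|\zeta\|^2/(4v^2d))=(1-\frac1{2d})^{-d/2}\le2$. By Jensen's and Markov's inequalities, any fixed average of noise norms exceeds $Kv\sqrt d$ with probability at most $2e^{-K^2/4}$. Together with (4) and (6), this proves the claim about a fresh sample.

Softmax, log-softmax and $\sigma$ are Lipschitz, and $\lambda\le2$. Replacing a training sample by its centers therefore changes $\lambda\nabla m$ by $O(1+\|W_0\|+\|\Delta\|)$ times the sum of its noise norms. Hence $\dot\Delta=\sum_n\lambda_n\nabla m_n+E$, with

$$\|E\|=O\big(K\cdot\sqrt K(1+\|W_0\|)\cdot Kv\sqrt d\big)=O(K^{-1/2}).$$

The error at a center $g$ is $(\int_0^sE)g$. ∎

## B Proof of Theorem 4.3

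The letters $c,C$ and the symbols $O(\cdot),\asymp$ refer to constants depending only on $(L,\rho,\epsilon,Z)$. The constant $C_\beta$ and the terms $o(1)$, taken as $K\to\infty$, may also depend on $\beta$. We choose small constants $s_0,\kappa_0,\beta_0$ in this order, and then take $K$ large. We work on the event of Lemma A.1, so $\|\eta\|_\infty\le\beta$.

Define

$$\xi=\log\sum_{z\in G}e^{B_z},\qquad\Sigma=\sum_{z\in G}B_z,\qquad D=\max_{u\in S}|B_u|.$$

For a fixed slot we drop the index $k$. Let $\omega^\pm(u)=q(u)\exp(B_u\pm h_u^\pm+\eta_u^\pm)$ be the unnormalized probabilities. Let $\tilde q$ be $q$ conditioned on $S$, and let $H^\pm=\sum_u\tilde q(u)e^{\pm h_u^\pm}$.

**Step 0: Basic estimates.** By (3), $h^\pm$ has coordinate sum zero, is nonpositive off $y$, and satisfies $\|h^\pm\|_\infty\le2s$. With (R4) and Jensen's inequality, this gives

$$\langle\tilde q,h^\pm\rangle=\sum_{u\ne y}(\tilde q(y)-\tilde q(u))|h_u^\pm|\ge\epsilon h_y^\pm,\qquad H^+\ge e^{\epsilon h_y^+},\qquad\omega^+(z)\le e^{2\beta}\omega^-(z)\ \ (z\in G).\tag{7}$$

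While $D\le1+s$, we have $\log(p^\pm(y)/q(y))=-\log(1+e^\xi)+O(1+s)$. The terms in $\xi$ cancel in (1), so $|m_n|\le C(1+s)$. For $s\le T$ it follows that

$$|\lambda_n-1|\le C\beta(1+s)\le\tfrac14.\tag{8}$$

**Step 1: Early times.** Let $s\le1$ and $D\le1+s$. For $u\in S$ we have $p^\pm(u)\le Cq(u)$ and $p^+(u)/p^-(u)=1+O(s+\beta)$. Also $|\sum_n\lambda_n\chi_{n,u}|\le Z\max_n|\lambda_n-\lambda_{\bar n}|$. So (3), (8) and (R3) give $|\dot B_u|\le C(s+\beta)$. By continuity, $D\le Cs(s+\beta)$ on $[0,s_0]$.

Next, $1-p^\pm(y)\ge p^\pm(S\setminus\{y\})/p^\pm(S)\ge c$ by (R4). Hence $\epsilon h_y^\pm\ge\gamma s$ for a constant $\gamma\in(0,\epsilon/2]$ independent of $s_0$. Hoeffding's lemma and (7) give $\log H^-\le-\gamma s+2s^2\le0$ on $[0,s_0]$.

Call a time *good* if, for all slots,

$$\epsilon h_y^+\ge\gamma s,\qquad H^-\le e^\beta,\qquad D\le\gamma s/(4L).$$

For small $s_0$ and $\beta_0$, all of $[0,s_0]$ is good. At a good time,

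$$\omega^+(S)/\omega^-(S)\ge\exp(3\gamma s/4-3\beta).\tag{9}$$

**Step 2: Generic tokens cannot stay suppressed.** On $[0,s_0]$ we have $\omega^\pm(S)\asymp1$ and $|\omega^+(G)-\omega^-(G)|\le Ce^\xi(s+\beta)$. By (9), there is a constant $\xi_0<0$ such that $\xi\le\xi_0$ implies

$$\omega^+(\mathcal V)/\omega^-(\mathcal V)\ge1+cs-C\beta.$$

In that case $p^+(z)\asymp e^{B_z}$, so (3), (7) and (8) give $\dot B_z\ge K(cs-C\beta)e^{B_z}$ for each $z\in G$. Since $\sum_ze^{2B_z-2\xi}\in[1/|G|,1]$ and $|G|\le1/\epsilon$,

$$\frac d{ds}e^{-\xi}\le K(C\beta-cs).$$

Suppose $\xi(s)<\xi_0$. As $\xi(0)\ge0$, there is a last earlier time $s'$ with $\xi(s')=\xi_0$. Integrating from $s'$ gives $C\beta-c(s+s')/2>0$, so $s<2C\beta/c$. Therefore $\xi\ge\xi_0$ on $[s_1,s_0]$, where $s_1=C_1\beta$ for a large constant $C_1$. On this interval $p^-(G)\ge c$. We take $\beta_0$ small enough that $2s_1\le s_0$.

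**Step 3: Every slot raises the generic tokens.** Consider a good time $s\in[s_1,T]$ at which $\xi\ge\xi_0$ and all $p_k^-(G)\ge c$. By (7) and (9), the odds of $S$ under $p^+$ exceed those under $p^-$ by a factor $F\ge e^{\gamma s/2}$. Thus

$$\frac{p^-(S)}{p^+(S)}=p^-(S)+\frac{p^-(G)}F\le1-c\min(s,1).\tag{10}$$

For $C_1$ large and $\kappa_0$ small, this gap dominates the error in (8). Since $\sum_k\lambda_k^+=\sum_k\lambda_k^-$, summing (3) over $G$ gives

$$\dot\Sigma=\rho\sum_k\big(\lambda_k^+p_k^+(S)-\lambda_k^-p_k^-(S)\big)\ge c\min(s,1)\sum_kp_k^+(S).\tag{11}$$

The equality here holds at all times. Because $D$ and $h^\pm$ are bounded by $C_\beta$, we conclude that

$$\dot\Sigma\ge Ke^{-\xi}/C_\beta,\qquad|\dot B_z|\le C_\beta Ke^{B_z-\xi}\quad(z\in G).\tag{12}$$

In particular, (12) holds on $[s_1,s_0]$.

**Step 4: Growth of $\xi$.** Suppose (12) holds on $[s_1,s_2]$ with $s_0\le s_2\le T$. We claim that

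$$\int_{s_1}^{s_2}e^{-\xi}\le\frac{C_\beta\log K}K,\qquad\xi\ge(1-o(1))\frac{\log K}{|G|}\ \text{ on }[2s_1,s_2].\tag{13}$$

On $[0,s_0]$ we have $|\dot B_z|\le CKe^{B_z}$, so $e^{-B_z}\le1+CK$ and $\Sigma(s_1)\ge-C\log K$. Let $J(s)=K\int_{s_1}^se^{-\xi}$. By (12), $|G|\xi\ge\Sigma\ge J/C_\beta-C\log K$. Once $J$ exceeds a large multiple of $\log K$, we get $\xi\ge\log K$ and $\dot J\le1$. This proves the first claim.

By (12) again, $|\frac d{ds}e^{-B_z}|\le C_\beta\dot J$. So $\log(1+e^{-B_z})$ differs by at most $\log(1+C_\beta\log K)$ between any two times in $[s_1,s_2]$. As $\Sigma$ increases, the potential

$$\Phi=\sum_{z\in G}\log(1+e^{B_z})=\Sigma+\sum_{z\in G}\log(1+e^{-B_z})$$

never falls by more than $o(\log K)$. By the first claim, $\Phi\ge\xi\ge(1-o(1))\log K$ at some time in $[s_1,2s_1]$. The second claim follows from $\Phi\le|G|\log(1+e^\xi)$.

**Step 5: Continuation to $T$.** Let $s_2\le T$ be the largest time such that $\xi\ge\log K/(2|G|)$ and $D\le1+s$ on $[s_0,s_2]$. Both inequalities are strict at $s_0$. On this interval,

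$$p_k^\pm(u)\le C_\beta e^{-\xi}q_k(u)=o(1)\,q_k(u)\qquad(u\in S).\tag{14}$$

Hence $\dot h_y^\pm\ge1/2$, and the other $S$-coordinates of $h^\pm$ change by $o(1)$. In particular $H^-(s)\le e^{o(1)}H^-(s_0)\le e^\beta$. Moreover $|\dot B_u|\le C\beta(1+s)+o(1)\le\gamma/(4L)$ for $u\in S$. So all these times are good, and (12) holds on $[s_1,s_2]$. By (13), both defining inequalities are strict at $s_2$. Therefore $s_2=T$.

**Parts 1 and 2.** By (R2), the probability of $S$ at any center is at most $C_\beta e^{-\xi}$. Part 2 follows from (13).

On $[s_0,T]$, the signs of $h^\pm$ and (14) give

$$\log\frac{p^+(y)}{q(y)}\ge-D-\xi-C,\qquad\log\frac{p^-(y)}{q(y)}\le D-\xi+C.$$

By (1), (2) and (8), $m_n\ge2(\Lambda_n+\Lambda_{\bar n})-2LD-C\ge2s-C$. Lemma A.1 transfers this to fresh samples, which proves Part 1.

**Part 3.** Let $G=\{z\}$, so that $\xi=\Sigma=B_z$. Define

$$Y=\sum_k\frac{q_k(y_k)}{q_k(z)}\exp\big(B_{y_k}+h_{k,y_k}^+-h_{k,z}^+\big),\qquad X=\frac{2e^\xi}{\rho Y},\qquad\delta=e^{-\gamma s/2}+\beta(1+s).$$

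On $[s_0,T]$, (14) gives $\rho K(L-1)\mathcal A=(1+o(1))/X$, and (3) gives $\dot Y/Y=2+O(\beta(1+s))$. Goodness gives $p^+(S\setminus\{y\})\le C\delta\,p^+(y)$, and (10) with (14) gives $p^-(S)\le\delta\,p^+(S)$. So (11) yields $\frac d{ds}e^\xi=\rho Y(1+O(\delta))$, and

$$\dot X=2+O(\delta)-\big(2+O(\beta(1+s))\big)X.$$

On $[0,s_0]$ we have $p^+(S)\le Ce^{-\xi}$, so $\frac d{ds}e^\xi\le CK$. Since $Y(s_0)\ge cK$, it follows that $X(s_0)\le C$. For small $\kappa_0$ the coefficient of $-X$ is at least $1$, so $X\le C$ throughout. Then $\frac d{ds}(X-1)=-2(X-1)+O(\delta)$, which gives $|X-1|\le C\delta$. For large $C_0$ and small $\kappa_0$ this is at most $1/2$ on $[C_0,T]$, and Part 3 follows. ∎

## C Proof of Theorem 4.4

Write $\pi=\pi_K$, and let $U$ be the set of tokens that fill slots. For $z\notin U$, define $\Gamma=\Gamma^{(z)}$ by

$$\Gamma b=\rho\pi(Me_z-Z\mathbf 1_U),\quad\Gamma c_i=2w_i,\quad\Gamma c_k^+=(1-\pi)(e_{y_k}-e_z),\quad\Gamma c_k^-=e_z-e_{y_k},\tag{15}$$

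and by zero on the orthogonal complement. The identity $\rho\pi(M+Z)=2(1-\pi)$ gives three facts.

- **(Γ1)** In $\Gamma g_k^+$, the entries at $y_k$ and $z$ both equal $\rho\pi(M-Z)/2\ge0$. All others are nonpositive.
- **(Γ2)** In $\Gamma g_k^-$, the entry at $z$ is $1+\rho\pi M$ and exceeds the entry at $y_k$ by $4-2\pi$. All others are nonpositive.
- **(Γ3)** If $z$ occurs in no response, the unique largest entry of $\Gamma g_n$ is at $y_1^n$, because $\rho\pi M<2$.

We keep the conventions of Appendix B and use the clock $\theta=\frac1{2K}\sum_n\Lambda_n$. It tends to infinity, since otherwise $\Delta$ would stay bounded and every $\lambda_n$ would stay bounded below. Primes denote $d/d\theta$. Then $\Delta'=\sum_n\nu_n\nabla m_n$, where $\nu_n=\Lambda_n'$ and $\sum_n\nu_n=2K$. The value $\theta_T=\theta(T)\ge3T/4$ is as large as we wish when $\beta$ is small.

**Step 1: Control until $\theta=K^{3/4}$.** Let $\psi=\max p_k^\pm(u)/q_k(u)$, over all slots, signs and $u\in S$. Consider the times $s\ge s_0$ up to which

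$$\psi\le\tfrac12\qquad\text{and}\qquad\int_{s_0}^s\psi\max_n\lambda_n\le1.\tag{16}$$

By (14), both left sides are $o(1)$ up to time $T$. Let $\Omega=\max_n\Lambda_n-\min_n\Lambda_n$. Under (16), integrating (3) and using (R3) gives

$$h_k^\pm=\Lambda_k^\pm(e_{y_k}-e_z)+O(1),\qquad D\le\rho Z\Omega+C\le\Omega/4+C.$$

Since $p_k^\pm(z)\ge1/2$, substituting into (1) gives

$$m_n=(4L-2)\Lambda_n+2\Lambda_{\bar n}+\langle\chi_n,B\rangle+O(1),\qquad|\langle\chi_n,B\rangle|\le2LD.$$

If $\Lambda_n$ is largest and $\Lambda_{n'}$ is smallest, then $m_n-m_{n'}\ge(3L-4)\Omega-C$. When $\Omega$ exceeds a constant, this forces $\lambda_n<\lambda_{n'}$. Hence $\Omega\le C$ throughout. It follows that $D\le C$, $\Lambda_n=\theta+O(1)$ and $\nu_n\asymp1$. For $u\in S$,

$$p_k^+(y_k)\asymp e^{2\theta-\xi},\qquad p_k^+(u)\le Cq_k(u)e^{2\theta-\xi},\qquad p_k^-(u)\le Cq_k(u)e^{-\theta-\xi}.$$

For $\theta\ge\theta_T$, the equality in (11) now gives $(e^\xi)'\asymp Ke^{2\theta}$. At $\theta_T$ we have $e^\xi\asymp Y\asymp Ke^{2\theta}$, because $|X-1|\le1/2$. So $e^\xi\asymp Ke^{2\theta}$ and $\psi\le C/K$ as long as (16) holds. Therefore (16) persists until $\theta=K^{3/4}$, and on $[\theta_T,K^{3/4}]$ we have $p_k^-(S)\le Ce^{-3\theta}/K$. In particular,

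$$p_k^-(S)<e^{-\theta}/K\quad\text{for all }k.\tag{17}$$

**Step 2: Concave and affine comparisons.** Let $\ell_k^\pm=\log(p_k^\pm(y_k)/p_k^\pm(z))$, which is affine in $\Delta$, and let $\ell^*=\log\frac\pi{1-\pi}$.

Obtain $\tilde m_n$ from (1) by replacing each $\log p_k^-(y_k)$ with $\ell_k^-$. It is concave in $\Delta$. Under (17), its value and gradient are within $Ce^{-\theta}/K$ of those of $m_n$.

Obtain $\hat m_n$ from $\tilde m_n$ by replacing each $\log p_k^+(y_k)$ with $\log\pi+(1-\pi)(\ell_k^+-\ell^*)$, the tangent to $\log\sigma$ at $\ell^*$. It is affine, and comparison with (15) shows that $\sum_n\nabla\hat m_n=\Gamma$. The total gap is

$$\Psi=\sum_n(\hat m_n-\tilde m_n)=\sum_k\big[\log\pi+(1-\pi)(\ell_k^+-\ell^*)-\log\sigma(\ell_k^+)\big]-\sum_k\log p_k^+(\{y_k,z\}).$$

Every term is nonnegative, and $\Psi\to0$ implies $p_k^+\to\pi e_{y_k}+(1-\pi)e_z$.

Define $\Delta_0$ by

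$$\Delta_0b=-\ell^*e_z,\qquad\Delta_0c_k^+=\log\frac{q_k(y_k)}{q_k(z)}\,e_z,\qquad\Delta_0c_k^-=x_ke_z,$$

and by zero in orthogonal directions. At $\Delta_0$ we have $\ell_k^+=\ell^*$ and

$$\hat m_n=(L-1)\log(1-\pi)-\sum_{k\in n}\log q_k(y_k)+\sum_{k\in\bar n}(\log q_k(z)+x_k).$$

Choose $x_k=O(1)$ so that all of these vanish. Then $\|\Delta_0\|\le C\sqrt K$.

On the ray $\Delta_\theta=\Delta_0+\theta\Gamma$, (Γ1) and (Γ2) show that every $\hat m_n$ equals $\theta(4+(L-1)(4-2\pi))$. Also $e^{\ell^*}\le C/K$, and $\rho\pi(M-Z)/2\ge1/2$ for large $K$. So (Γ1) gives $0\le(\hat m_n-\tilde m_n)(\Delta_\theta)\le Ce^{-\theta/2}/K$.

**Step 3: Control for all time.** Let $R=\Delta-\Delta_\theta$. By concavity and affinity,

$$\langle\nabla\tilde m_n(\Delta),R\rangle\le\tilde m_n(\Delta)-\tilde m_n(\Delta_\theta),\qquad\langle\Gamma,R\rangle=\sum_n\big(\hat m_n(\Delta)-\hat m_n(\Delta_\theta)\big).$$

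Since $R'=\sum_n\nu_n\nabla m_n-\Gamma$ and $\sum_n\nu_n=2K$, as long as (17) holds we get

$$\tfrac12(\|R\|^2)'\le\sum_n(\nu_n-1)m_n-\Psi+Ce^{-\theta/2}(1+\|R\|).\tag{18}$$

The first sum is nonpositive, because the $\nu_n$ have mean one and are ordered oppositely to the $m_n$. By (6), $\|R(\theta_T)\|\le C_\beta\sqrt K$. So $\|\Delta-\theta\Gamma\|\le C_\beta\sqrt K$ as long as (17) holds.

For $\theta\ge K^{3/4}$ this error is $o(\theta)$. Since $1+\rho\pi M\ge2$, (Γ2) then gives $p_k^-(S)\le e^{-3\theta/2}/\epsilon<e^{-\theta}/K$. Thus (17) never fails.

Now $R$ is bounded, and (18) gives $\int\Psi\,d\theta<\infty$. For fixed $K$, the function $\Psi$ is Lipschitz in $\theta$, so $\Psi\to0$. This gives the limit of $p_k^+$. Boundedness of $R$ also gives $m_n\to\infty$ and, by (Γ3), $p_n(y_1^n)\to1$. ∎

## D Proofs of Theorem 4.5 and Proposition 4.6

In this appendix, $O(1)$ terms may depend on the whole instance, but not on $\Delta$ or $\mu$.

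Let $\varphi_k(x)=x_{y_k}-\max_ux_u$, and define the positively homogeneous margin

$$\bar m_n(\Delta)=a\langle w_i,\Delta g_n\rangle+\sum_{k\in n}\varphi_k(\Delta g_k^+)-\sum_{k\in\bar n}\varphi_k(\Delta g_k^-).$$

Both $\log\sum_ue^{x_u}$ and $\langle\mathrm{softmax}(x),x\rangle$ are within $\log|\mathcal V|$ of $\max_ux_u$. Hence $m_n$ and $\langle\nabla m_n,\Delta\rangle$ both equal $\bar m_n+O(1)$. Call $\Delta$ *feasible* if every $\bar m_n(\Delta)\ge4L$.

**Lemma D.1.** *Some feasible matrix has squared norm at most $8KL+4/\rho+14n_*$.*

**Proof.** Let $z$ be the rarest token. Set $\Delta b=2e_z$, $\Delta c_i=2w_i$ and $\Delta c_k^\pm=\pm(e_{y_k}-e_z)$, and let $\Delta$ vanish in orthogonal directions. If $z$ is unused, the first token contributes $4$ to $\bar m_n$, each preferred slot $0$, and each rejected slot $4$. The squared norm is $4/\rho+8K+4M=4/\rho+8KL$.

If $y_k=z$, use instead $\Delta c_k^+=0$ and $\Delta c_k^-=3(e_u-e_z)$ for some $u\ne z$. The contributions are again $0$ and $4$, and the squared norm grows by $14$. If $z$ is a first token of value $i$, use $\Delta c_i=3w_i$. The contribution is at least $4$, and the squared norm grows by $10$. ∎

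**Lemma D.2.** *As $\mu\to0$, $\theta_\mu:=\min_nm_n(\Delta_\mu)/(4L)\to\infty$. Every sequence $\mu\to0$ has a subsequence along which all $p_k^\pm$ converge and $\Delta_\mu/\theta_\mu$ converges to a feasible matrix $\Delta^*$ of minimum norm. With $p_k^\pm$ denoting the limits, there are $\nu_n\ge0$ such that*

$$\Delta^*c_k^\pm=\pm\nu_k^\pm(e_{y_k}-p_k^\pm),\qquad\Delta^*c_i=(\nu_{(i,+)}+\nu_{(i,-)})w_i,\qquad4L\sum_n\nu_n\le\|\Delta^*\|^2.\tag{19}$$

**Proof.** Scaling up a feasible matrix shows that the minimum of the objective tends to zero. So $\theta_\mu\to\infty$, and eventually $\mathcal L(\Delta_\mu)\ge e^{-4L\beta\theta_\mu}/(4K)$.

For any feasible $A$ and a large constant $C$, the matrix $(\theta_\mu+C)A$ has smaller loss than this. Optimality forces $\|\Delta_\mu\|\le(\theta_\mu+C)\|A\|$. So $\Delta_\mu/\theta_\mu$ is bounded, and its limit points are feasible with minimum norm.

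Stationarity gives $\Delta_\mu/\theta_\mu=\sum_n\nu_n^\mu\nabla m_n$ with $\nu_n^\mu\ge0$. Taking the inner product with $\Delta_\mu/\theta_\mu$ yields $\|\Delta_\mu/\theta_\mu\|^2\ge(4L-o(1))\sum_n\nu_n^\mu$. The multipliers are therefore bounded. Pass to a subsequence and use (5). ∎

**Proof of Theorem 4.5, Part 1.** Take a subsequence as in Lemma D.2, and let $E=\|\Delta^*\|^2-8KL$. By Lemma D.1, $E\le4/\rho+14n_*$.

Let $t_i=(\nu_{(i,+)}+\nu_{(i,-)})/2$, and let $t_k^\pm$ be half the difference between the largest and smallest entries of $\Delta^*c_k^\pm$. Write $P_k=p_k^+(y_k)$. By (19),

$$t_k^+\le\nu_k^+(1-P_k),\qquad t_k^-\le\nu_k^-,\qquad8\sum_it_i^2+2\sum_{k,\pm}(t_k^\pm)^2\le\|\Delta^*\|^2.\tag{20}$$

We have $|\varphi_k(\Delta^*g_k^\pm)-\varphi_k(\Delta^*b)|\le2t_k^\pm$. Each slot appears once with each sign in $\sum_n\bar m_n$, so feasibility gives

$$8KL\le8\sum_it_i+2\sum_{k,\pm}t_k^\pm.\tag{21}$$

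By (20), the right side is at most $4L\sum_n\nu_n-2\sum_k\nu_k^+P_k$. With (19), this gives $\sum_k\nu_k^+P_k\le E/2$.

Expanding squares and using (20), (21) and $8K+4M=8KL$ gives

$$8\sum_i(t_i-1)^2+2\sum_{k,\pm}(t_k^\pm-1)^2\le E.$$

Finally, $P_k\le\nu_k^+P_k+(1-t_k^+)^2$. This is immediate if $\nu_k^+\ge1$. Otherwise it follows from $1-t_k^+\ge1-\nu_k^+(1-P_k)\ge\max(P_k,1-\nu_k^+)$.

Summing over $k$ gives $\sum_kP_k\le E$. The bound on $\mathcal A$ follows from $n_*\le2KL/|\mathcal V|$ and $L\le2(L-1)$. ∎

**Proof of Theorem 4.5, Part 2.** We first maximize $F(\Delta)=\sum_n\bar m_n(\Delta)-\frac12\|\Delta\|^2$. Let $B=\Delta b$, let $z$ maximize $B_z$, and put $\gamma_k=B_z-B_{y_k}$. For every $x\in\mathbb R^{\mathcal V}$,

$$\begin{aligned}2\langle w_i,x\rangle-\tfrac12\|x\|^2&\le4,\\-\varphi_k(B+x)-\tfrac12\|x\|^2&\le1+\gamma_k,\\\varphi_k(B+x)-\tfrac12\|x\|^2&\le(1-\pi)^2-(1-\pi)\gamma_k.\end{aligned}$$

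The last line uses $\varphi_k(B+x)\le(1-\pi)\langle e_{y_k}-e_z,B+x\rangle$. Apply these to $\Delta c_i$, $\Delta c_k^-$ and $\Delta c_k^+$ respectively. Since $\sum_k\gamma_k=\langle Me_z-Z\mathbf 1_U,B\rangle$,

$$\begin{aligned}F(\Delta)-4K-M\big(1+(1-\pi)^2\big)&\le\pi\langle Me_z-Z\mathbf 1_U,B\rangle-\frac{\|B\|^2}{2\rho}\\&\le\frac{\rho\pi^2}2\|Me_z-Z\mathbf 1_U\|^2\le\frac{\rho\pi^2}2(M^2+MZ).\end{aligned}$$

Equality throughout forces $z\notin U$, then $B=\Gamma^{(z)}b$, and then $\Delta=\Gamma^{(z)}$ as in (15). Conversely, (Γ1) and (Γ2) show that each such $\Gamma^{(z)}$ attains equality. By homogeneity, the maximizers of $\sum_n\bar m_n/\|\Delta\|$ are exactly the positive multiples of these matrices.

The margins $\bar m_n(\Gamma^{(z)})$ are all equal exactly when $z$ is not a first token, and regularity provides such a $z$. A minimum is at most a mean, with equality only when all terms agree. Since $\Delta^*$ maximizes $\min_n\bar m_n/\|\Delta\|$, we obtain $\Delta^*=\vartheta\,\Gamma^{(z)}$ for some $\vartheta>0$ and some unused $z$.

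By (Γ2), $p_k^-=e_z$ in the limit. Comparing (15) with (19) at $c_k^-$ gives $\nu_n=\vartheta$ for every $n$. Comparing them at $c_k^+$ gives $p_k^+=\pi e_{y_k}+(1-\pi)e_z$. By (Γ3), $p_n(y_1^n)\to1$. The limits of $p_k^+(y_k)$ and $\Pi_n$ do not depend on the subsequence, which completes the proof. ∎

**Proof of Proposition 4.6.** The projection sets $B\equiv0$ and leaves the other equations of Lemma 4.1 unchanged, so the values decouple. The signs of $h_k^\pm$ and the bound $\|h_k^\pm\|_\infty\le\Lambda_k^\pm$ give

$$0\le m_n-2(\Lambda_n+\Lambda_{\bar n})\le4(L-1)\Lambda_n.$$

Suppose $\Lambda_n$ is bounded. Then $m_n\le m_{\bar n}+O(1)$, so $\lambda_{\bar n}=O(\lambda_n)$ and $\Lambda_{\bar n}$ is bounded too. But then $m_n$ is bounded and $\lambda_n$ is bounded below, a contradiction.

So every $\Lambda_n\to\infty$, and (2) gives $p_n(y_1^n)\to1$. At a preferred slot, the logit of $y_k$ rises at rate $\lambda_n(1-p_k^+(y_k))$ while all other logits fall. Hence $p_k^+(y_k)$ increases, and its limit must be $1$. ∎
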